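# Stability and Chaos in Data-driven Online Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven competitive algorithms use past instances to tune a parameter within a class that has worst-case guarantees. For online knapsack the parameter is a single number, so one expects tuning to need little data. We show that this depends on how requests occupy time. When demand can be spread over a window, as in electric vehicle charging, the reward is stable in the parameter over any horizon. When requests need a fixed rate, stability fails. With 0/1 admission, tuning needs Θ(n) sample instances of n requests, even with two time slots and arbitrarily small requests. With fractional admission the reward is Lipschitz, but requests lasting three slots can amplify perturbations exponentially, and tuning needs Θ(H) instances for horizon H. With fewer instances, a learner can lose the entire logarithmic competitive ratio although one policy in the class is nearly offline optimal.

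## 1 Introduction

An online algorithm designed for the worst case often improves when its parameters are fitted to historical data. Zeynali, Sun, Hajiesmaili and Wierman [1] make such fitting safe by confining it to a *φ-degraded* class, whose members have competitive ratio at most φ times that of a baseline. For online knapsack with value densities in $[1,\gamma]$, their policies price capacity at utilization $z\in[0,1]$ by

$$\Psi_\alpha(z)=\min\{\gamma,\ \max\{1,\ e^{\alpha(z-T)/T}\}\},\qquad T=\frac1{1+\ln\gamma}.$$

The choice $\alpha=1$ is the optimal rule of [2]. For $1<\phi<\gamma T$, the φ-degraded class is an interval $\mathcal A=[\alpha_0,\alpha_1]$ with $0<\alpha_0<1<\alpha_1$. We fix any $\gamma>1$ and any interval of this form.

Whether the best $\alpha\in\mathcal A$ can be learned is less clear. The reward is shown in [1] to be Lipschitz for one-way trading, while the knapsack case is left open, with dispersion [5] suggested as a route. Experience elsewhere is encouraging: standard greedy families and inventory policies have sample complexity at most logarithmic in the instance size [4, 6].

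A threshold policy, however, feeds its own decisions back into its prices. This paper asks: *can that feedback amplify a tiny change in α until α can no longer be learned?*

More formally, consider $H$ time slots of unit capacity. Let $R(I,\alpha)$ be the reward of policy α on instance $I$, and let $r=R/(\gamma H)\in[0,1]$. A *learner* sees $M$ independent instances from an unknown distribution and outputs $\hat\alpha\in\mathcal A$, possibly at random. The *sample complexity* $M(\varepsilon)$ is the least $M$ for which some learner guarantees, for every distribution and a fresh instance $I$,

$$\mathbb E\,r(I,\hat\alpha)\ \ge\ \sup_{\alpha\in\mathcal A}\mathbb E\,r(I,\alpha)-\varepsilon .$$

Our lower bounds use the constants

$$b=\min\Big\{T,\frac{1-T}3\Big\},\qquad \varepsilon_0=\frac{b(\gamma-1)}{16\gamma^2}.$$

Unless stated otherwise, hidden constants may depend on γ, $\mathcal A$ and the longest duration $D$ of a request.

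**Summary of contributions.** As a warm-up, we prove stability for the *flexible* charging requests of [1] (Section 2). Our main results concern *rigid* requests, which hold a fixed rate throughout their stay, as in online knapsack with departures [3] (Sections 3 and 4). For fixed $\varepsilon\le\varepsilon_0$ we obtain the following.

| Requests | Admission | Sample complexity |
|---|---|---|
| Flexible and small, any $H$ | 0/1 | $O(1)$ |
| Rigid, $n$ small requests, already for $H=2$ | 0/1 | $\Theta(n)$ |
| Rigid, $D=2$ | fractional | $O(\log H)$ |
| Rigid, any fixed $D\ge3$ | fractional | $\Theta(H)$ |

We also show that too little data can cost a factor $\Theta(\ln\gamma)$, the largest order that the worst-case guarantee permits. Section 5 gives the consequences for regret. Related work and all proofs are in the appendix.

## 2 Warm-up: Flexible Charging

A flexible request has a window of slots, an energy demand of at most $w$, and a value density $\rho\in[1,\gamma]$. The algorithm of [1] computes a water-filling schedule $(y_t)$, which pours the demand into the least loaded slots of the window. It admits the request if this schedule respects capacity and the value is at least $\sum_t\Psi_\alpha(z_t)y_t$, where $z_t$ is the current load of slot $t$.

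**Theorem 2.1.** *For every flexible instance and all $\alpha,\alpha'>0$,*

$$|r(I,\alpha)-r(I,\alpha')|\le 15\big(|1/\alpha-1/\alpha'|+2w\big).$$

*Hence $M(\varepsilon)=O(\varepsilon^{-2}\log(2/\varepsilon))$ for $60w\le\varepsilon\le1$, whatever the horizon, the windows and the number of requests.*

The proof (§B) rests on the observation that when two runs disagree on a request, it is essentially the less loaded run that admits it. Disagreements therefore correct themselves.

## 3 Rigid Requests with 0/1 Admission

A rigid request $(k,\nu,p)$ has a *stay* $k\le D$, a *rate* ν and a *price* $p\in[k,k\gamma]$. If it arrives in slot $t$, it needs rate ν in each of the slots $t,\dots,t+k-1$, and its value is $p\nu$. Requests are processed in order of arrival, so loads are nonincreasing from the current slot onward. Following [3], policy α admits the request if it fits and its price is at least its *cost*

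$$\Psi_\alpha(z_t)+\dots+\Psi_\alpha(z_{t+k-1}).$$

**Theorem 3.1.** *On rigid instances with at most $n$ requests, $M(\varepsilon)=O(\varepsilon^{-2}(n+\log(1/\varepsilon)))$. Conversely, for every $w>0$ there is $n_0$ such that $M(\varepsilon_0)\ge(n-n_0)/2$, even when $H=2$ and all rates are at most $w$.*

The proof (§C) first uses $j$ requests to turn the $j$-th binary digit of the parameter into a load difference of half a request. Two runs with this difference then overtake each other repeatedly along a sequence of rising prices, one admitting the odd requests and the other the even ones. If only one parity extends into the second slot, their rewards differ by a constant.

## 4 Rigid Requests with Fractional Admission

Theorem 3.1 exploits rounding, so a natural remedy is the fractional rule that [1] uses for one-way trading. Policy α now admits the largest $y\in[0,\nu]$ with

$$z_t+y\le1\qquad\text{and}\qquad\sum_{j=t}^{t+k-1}\Psi_\alpha(z_j+y)\le p,$$

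or $y=0$ if there is none. It earns $py$.

### 4.1 Sample Complexity of the Policy Class

The remedy restores continuity and removes all dependence on the number of requests.

**Theorem 4.1.** *Under fractional admission, $r(I,\cdot)$ is $C^H$-Lipschitz on $\mathcal A$ for a constant $C$. If $D=2$, it is $CH$-Lipschitz. Hence $M(\varepsilon)=O(\varepsilon^{-2}(H+\log(1/\varepsilon)))$ in general, and $M(\varepsilon)=O(\varepsilon^{-2}\log(2H/\varepsilon))$ for $D=2$.*

The proof (§D) shows that, within one slot, the difference between two runs evolves by slightly perturbed orthogonal projections. Our main result is that the dependence on $H$ cannot be improved once stays of three slots are allowed.

**Theorem 4.2.** *Under fractional admission with $D\ge3$, there is $c>0$ such that $M(\varepsilon_0)\ge cH$ for all large $H$.*

In particular, the worst-case Lipschitz constant is $e^{\Theta(H)}$. The proof (§E) builds the two ingredients of a chaotic map from requests. One three-slot gadget *folds* the load passed to the next slot, sending $x$ to $|x-a|$. Another *stretches* it, sending a prescribed small load $s$ to $1.1s$ while keeping $0$ fixed.

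### 4.2 The Size of the Loss

Every policy in the φ-degraded class remains $(1+D\phi(1+\ln\gamma))$-competitive in this model (§E.4). So for fixed φ and $D$, poor tuning costs a factor $O(\ln\gamma)$ at most. The next theorem shows that this order is attained. Its hypothesis $\alpha_0\ge1/2$ holds for every fixed φ once γ is large.

**Theorem 4.3.** *There are absolute constants $C,\gamma_0$ with the following property. If $\gamma\ge\gamma_0$ and $\alpha_0\ge1/2$, there is $c=c(\gamma,\mathcal A)>0$ such that, for all large $H$ and every learner using at most $cH$ instances, some distribution with $D=3$ and some $\alpha^*\in\mathcal A$ satisfy*

$$R(I,\alpha^*)\ge\Big(1-\frac C{\ln\gamma}\Big)\mathsf{OPT}(I)\quad\text{on its whole support},$$

$$\mathbb E\,R(I,\hat\alpha)\le\frac C{\ln\gamma}\,\mathbb E\,R(I,\alpha^*).$$

*This holds for fractional admission, and also for 0/1 admission with arbitrarily small rates.*

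## 5 Consequences for Online Algorithm Selection

In the online protocol of [1], the learner chooses a parameter before each of $M$ instances and is compared with the best fixed parameter in hindsight. We measure regret in $r$ and assume full feedback.

**Corollary 5.1.** *On arbitrary sequences of instances, one can achieve expected regret $O(\sqrt{M\log M}+wM)$ for flexible requests, and $O(\sqrt{M(H+\log M)})$ for rigid requests with fractional admission.*

*Conversely, every learner has expected regret at least $\varepsilon_0M$ on some i.i.d. sequence of rigid instances in each of these cases:*

1. *admission is fractional, $D\ge3$, $H$ is large and $M\le cH$;*
2. *admission is 0/1, $H=2$ and $M\le(n-n_0)/2$.*

For the upper bounds, run Hedge [7], whose regret with $N$ experts is $O(\sqrt{M\log N})$, on a grid of $O(M)$ or $O(MC^H)$ parameters. For the lower bounds, the estimates in §C and §E average over a prior that does not depend on the learner, so they can be summed over rounds.

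## 6 Concluding Remarks

A small degradation factor limits how bad a policy can be, but it does not make similar policies behave similarly. For the class of [1], that second property holds for flexible demand and fails for rigid demand.

Our lower bounds concern learners that select a policy from this class, and the hard instances use finely tuned rates and prices. They do not rule out fast learning under smoothing assumptions. It would be interesting to characterize the threshold functions, if any, that are both competitive and stable for rigid requests.

## References

[1] A. Zeynali, B. Sun, M. Hajiesmaili, A. Wierman. Data-driven competitive algorithms for online knapsack and set cover. arXiv:2012.05361, 2020.

[2] Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. WINE, 2008.

[3] B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, D. H. K. Tsang. The online knapsack problem with departures. *Proc. ACM Meas. Anal. Comput. Syst.* 6(3), 2022.

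[4] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.

[5] M.-F. Balcan, T. Dick, E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS, 2018.

[6] Y. Xie, W. Ma, L. Xin. VC theory for inventory policies. arXiv:2404.11509.

[7] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[8] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, E. Vitercik. How much data is sufficient to learn high-performing algorithms? STOC, 2021.

[9] M.-F. Balcan, V. Nagarajan, E. Vitercik, C. White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. COLT, 2017.

[10] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

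[11] C. M. Rump, S. Stidham. Stability and chaos in input pricing for a service facility with adaptive customer response to congestion. *Management Science* 44(2), 1998.

[12] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[13] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[14] C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements. Preprint, 2019.

[15] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## A Related Work

### A.1 Data-driven Competitive Algorithms

The policy class, the water-filling algorithm and the selection protocol are from [1]. The rigid model and its admission rule are from [3], which also tunes a parameter from data but uses a different exponential threshold. We need only the case of one knapsack with requests that start on arrival. Regret against a finite grid, as discussed in [1], is unaffected by our lower bounds. They show instead that no grid of subexponential size represents the whole class.

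### A.2 Sample Complexity of Parameter Tuning

The usual analysis counts the pieces of the reward as a function of the parameter [4, 8], and the upper bound in Theorem 3.1 is an instance of it. Linear pseudo-dimension for a one-parameter family is known in offline clustering [9], and linear regret for tuning on adversarial sequences appears in [4]. Our lower bounds hold at constant accuracy on i.i.d. instances, and Theorem 4.2 holds for continuous rewards. The closest study of horizon dependence is [6], which finds constant or logarithmic dependence for three classes of inventory policies.

### A.3 Sensitivity of Online Dynamics

Exponential sensitivity to initialization is known for mirror descent [10], and chaos caused by adaptive customers is known in queue pricing [11]. Here the requests are fixed in advance. Digit extraction and repeated folding are standard devices in the theory of neural networks [12, 13]; we realize them through admission decisions. Lemma D.1 is a finite-dimensional form of a theorem of Güntürk and Thao [14], which we prove in order to have uniform constants.

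## B Proof of Theorem 2.1

All our sample upper bounds use the following standard fact [15, Ch. 26]. If a set of parameters induces at most $N$ reward vectors on any $M$ instances, then maximizing the empirical reward over that set has expected error $O(\sqrt{\log N/M})$. For Theorems 2.1 and 4.1 we apply it to a grid, so only the stability estimates need proof.

Put $\eta=|1/\alpha-1/\alpha'|$ and $\delta=\eta+2w$. Primes refer to the run of $\alpha'$. Define

$$\Phi_\alpha(\rho)=\max\{z\in[0,1]:\Psi_\alpha(z)\le\rho\}.$$

This equals $\min\{1,T+T\ln\rho/\alpha\}$ for $\rho<\gamma$ and $1$ for $\rho=\gamma$. Hence $|\Phi_\alpha-\Phi_{\alpha'}|\le\eta$.

Let ℓ be the least load in the window of a request when it arrives. Its schedule places energy at heights in $[\ell,\ell+w]$. So, for a request of density ρ,

$$\text{admitted}\ \Rightarrow\ \ell\le\Phi_\alpha(\rho),\qquad \text{rejected}\ \Rightarrow\ \ell+w>\Phi_\alpha(\rho).\tag{1}$$

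**Loads.** We claim that $\|z-z'\|_\infty\le\delta$ at all times. Water-filling is monotone in the loads and commutes with adding a constant to all of them. So the distance does not grow when both runs admit. If only α admits, then by (1) every slot $t$ that it raises ends at height at most $\ell+w<\ell'+\eta+2w\le z'_t+\delta$. The remaining case is symmetric.

**Rewards.** Let $A(\rho)$ be the admitted energy of density greater than ρ, so that $R=\int_0^\gamma A(\rho)\,d\rho$. It suffices to show $|A(\rho)-A'(\rho)|\le15\delta H$. For $\rho<1$ this follows from the claim.

For $\rho\ge1$, put $\theta=\Phi_\alpha(\rho)$. Let $E=\sum_t(z_t-\theta)^+$ be the final energy above height θ, so $|E-E'|\le\delta H$. Classify requests by their value of ℓ in the run of α.

- If $\ell>\theta+2\delta$, any run that admits the request places it above θ, and by (1) its density exceeds ρ. It contributes nothing to $A-E$ or $A'-E'$.
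- If $\ell<\theta-2\delta$, neither run places any of it above θ. If its density exceeds ρ, both runs admit it, by (1). It contributes equally to $A-E$ and $A'-E'$.
- All other admitted energy lies at heights in $[\theta-3\delta,\theta+4\delta]$. Its total contribution to each of $A-E$ and $A'-E'$ is at most $7\delta H$ in absolute value.

Thus $|A-A'|\le\delta H+14\delta H$. ∎

## C Proof of Theorem 3.1

**Upper bound.** Once the earlier decisions are fixed, the cost of a request is nondecreasing in α. Each request therefore splits each interval of constant behavior into at most two. So $M$ instances induce at most $M2^n$ reward vectors.

**A common scheme for the lower bounds.** We construct instances $I_{j,d}$, where $j$ takes $m$ values and $d$ lies in a finite set Σ. Draw $\mathbf d\in\Sigma^m$ uniformly, and let the unknown distribution produce $I_{j,d_j}$ for a uniform $j$. With probability at least $1-M/m$, the index $j$ of the fresh instance was not sampled. In that event $d_j$ is uniform and independent of $\hat\alpha$. A loss proved on average over $\mathbf d$ holds for some $\mathbf d$.

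**Construction.** Take $\Sigma=\{0,1\}$ and $j\in\{1,\dots,m\}$. Choose an integer $N$ with $\omega=b/N\le\min\{w,b/(16\gamma)\}$, and choose $0<\kappa<\min\{2^{-m-1},\omega/(12b)\}$. Put $z_0=T+b$.

A *test at* $\zeta\in(T,1)$ is a request of stay 1 and price $\Psi_{\alpha_0}(\zeta)$. At load $z\ge T$, its price covers its cost exactly when $\alpha(z-T)\le\alpha_0(\zeta-T)$. The instance $I_{j,d}$ has three parts, all arriving in slot 1.

1. First come $\lceil z_0/\omega\rceil$ equal requests of stay 1, price γ and total rate $z_0$.
2. For $i=1,\dots,j$ there is a test at $z_0+\kappa b(1-2^{-i})$. Its rate is $\kappa b2^{-i}$ if $i<j$, and $\omega/2$ if $i=j$.
3. For $i=1,\dots,2N$ there is a test of rate ω at $\zeta_i=z_0+(2i-1)\omega/4$. When $i\equiv d+1\pmod2$, its stay is changed to 2 and its price is increased by 1.

The load of slot 1 never exceeds $T+3b\le1$. The load of slot 2 never exceeds $b\le T$, so that slot always costs 1. Hence no decision depends on $d$. There are at most $m+n_0$ requests, with $n_0$ independent of $m$.

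**A good parameter.** Given $\mathbf d$, put

$$x=1-\sum_{i\le m}d_i2^{-i}-2^{-m-1},\qquad \alpha^*=\alpha_0(1+\kappa x).$$

Decreasing κ if necessary, we have $\alpha^*\in\mathcal A$. At load $z_0+\kappa by$, test $i$ of Part 2 is admitted exactly when $x+y+\kappa xy\le1-2^{-i}$.

Inductively $y=\sum_{l<i}d_l2^{-l}$. Then $x+y$ lies at least $2^{-m-1}$ below $1-2^{-i}$ if $d_i=1$, and above it if $d_i=0$. Since $0\le\kappa xy<2^{-m-1}$, the test is admitted exactly when $d_i=1$.

Part 3 therefore starts within $\kappa b$ of load $z_0+d_j\omega/2$. Its admission thresholds for $\alpha^*$ are within $2\kappa b$ of the $\zeta_i$. As $3\kappa b<\omega/4$, the run admits exactly the odd requests if $d_j=0$ and exactly the even ones if $d_j=1$. These are the requests of stay 2. With

$$B=\gamma z_0+\omega\sum_{l=1}^N\Psi_{\alpha_0}(\zeta_{2l}),$$

we obtain $R(I_{j,d_j},\alpha^*)\ge B-\gamma\omega+b$.

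**Any parameter.** For $\alpha\in\mathcal A$, the thresholds $t_i=T+(\zeta_i-T)\alpha_0/\alpha$, for $i\ge0$, increase in steps of at most $\omega/2$. By induction, the load exceeds $t_{i-1}$ before request $i$ of Part 3. If that request is admitted, the load exceeds $t_{i-1}+\omega\ge t_{i+1}$, and the next one is rejected.

So at most one request of each pair $(2l-1,2l)$ is admitted. It follows that $R(I_{j,d},\alpha)\le B+\gamma\omega+Y_d$, where $Y_d$ is the admitted rate of stay 2 and $Y_0+Y_1\le b$.

If $M\le m/2$, the learner's expected reward is thus at most $B+\gamma\omega+3b/4$. Its loss is at least $b/4-2\gamma\omega\ge b/8$. After division by $2\gamma$, this exceeds $\varepsilon_0$. ∎

## D Proof of Theorem 4.1

**Lemma D.1.** *Let $a_1,\dots,a_m$ be unit vectors such that $\|\sum\lambda_ka_k\|\ge\sigma\sum|\lambda_k|$ for all λ, where $\sigma>0$. If*

$$x_i=x_{i-1}-\theta_i\langle x_{i-1},a_{k_i}\rangle a_{k_i},\qquad \theta_i\in[0,1],$$

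*then $\sum_i\|x_i-x_{i-1}\|\le C_m\|x_0\|$, where $C_m$ depends only on $m$ and σ.*

*Proof.* The length of a finite path is convex in each $\theta_i$ separately, so we may assume that all $\theta_i=1$. The steps depend only on the component of $x_0$ in the span of the vectors used, so assume $x_0$ lies in the span of the $a_k$.

We use induction on $m$, with $C_0=0$. Cut the path into blocks, each ending as soon as all $m$ indices have appeared in it. A block starting at $x$, complete or not, has length at most $(C_{m-1}+1)\|x\|$. It remains to show that a complete block shrinks the norm by a fixed factor.

Let τ be its longest step, and let $L_j$ be its length before the $(j+1)$-st distinct index appears, so $L_0=0$. Each of the first $j$ distinct indices $k$ satisfies $|\langle x,a_k\rangle|\le L_{j-1}+\tau$. Hence the component of $x$ in their span has norm at most $(L_{j-1}+\tau)/\sigma$. This gives

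$$L_j\le C_{m-1}(L_{j-1}+\tau)/\sigma\quad(j<m),\qquad \|x\|\le(L_{m-1}+\tau)/\sigma .$$

So $\|x\|\le C'\tau$ with $C'=C'(m,\sigma)$. By Pythagoras, the block reduces the squared norm by at least $\tau^2$. ∎

**Lemma D.2.** *Let policies $\alpha,\alpha'\in\mathcal A$ process the same requests, all arriving in one slot, from nonincreasing load vectors $z,z'\in[0,1]^D$. Let $y_i,y_i'$ be the admitted rates, and put $e=|\alpha-\alpha'|+\|z-z'\|_\infty$. Then $V:=\sum_i|y_i-y_i'|=O(e)$.*

*Proof.* **Step 1: phases.** Fix a small $\zeta\in(0,1)$, to be chosen at the end. For each run, cut $[0,1)$ into cells $[\cdot,\cdot)$ of length at most ζ. Include as cut points $T$ and, if it is below 1, the point $T+(1-T)/\alpha$ where that run's threshold reaches γ. Each cell is then *low* ($\Psi=1$), *rising*, or *high* ($\Psi=\gamma$). Treat $\{1\}$ as one more cell.

Splitting a request into consecutive pieces changes neither run and cannot decrease $V$. Split so that each run admits each piece wholly or not at all, and no load crosses a cut point in the middle of a piece. A *phase* is a maximal sequence of pieces over which the starting cells of all $2D$ loads stay the same.

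There are $O(1/\zeta)$ phases, and a phase increases $e$ by at most its own $V$. So it suffices to treat one phase. From now on, hidden constants do not depend on ζ.

Each run admits at most ζ in the phase, so we may assume $e<\zeta$. If one run has filled the current slot, then $V\le e$, so we may assume neither has.

Call a coordinate $t$ *mixed* if its cells in the two runs have different types, and say that the run with the lower type *lags* there. That run is within $O(e)$ of a point which it cannot pass during the phase. Therefore

$$\text{a run that lags at }t\text{ admits a total rate }O(e)\text{ of pieces with stay}\ge t.\tag{2}$$

Give each coordinate the higher of its two types. Since loads are nonincreasing, the high coordinates come first, then the set $S$ of rising ones, then the low ones.

**Step 2: stays that cover no coordinate of $S$.** Fix such a stay.

- If it covers no mixed coordinate, both costs are equal and locally constant, so the runs agree.
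- If each run lags on some covered coordinate, (2) applies to both.
- If only one run lags, its cost is strictly smaller, so it admits whatever the other admits. Again (2) bounds both.

These pieces contribute $O(e)$ to $V$. We may now assume that $S$ is nonempty.

**Step 3: linearization.** Let $g_t=\Psi_\alpha(z_t)-\Psi_{\alpha'}(z'_t)$. For $t\in S$, let $c_t$ be the right derivative of the threshold at the start of the phase, in a run where $t$ is rising. Thus $\alpha_0/T\le c_t\le\alpha_1\gamma/T$. For $t\notin S$, let $c_t=0$.

Write $d_i=y_i-y'_i$. A piece with stay $k_i\ge t$ changes $g_t$ by $c_td_i$ plus an error. We claim that the absolute errors sum to $O(e+\zeta V)$.

- If $t$ is low in both runs or high in both, there is no error.
- Suppose $t$ is rising in both. A piece admitted by one run meets slope $c_t+O(\zeta)$, for a total error $O(\zeta V)$. Pieces admitted by both have total rate at most ζ and meet slopes that differ by $O(e+V)$.
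- Suppose $t$ is mixed. The lagging run admits $O(e)$, by (2). The other admits at most $V+O(e)$, at slope $c_t+O(\zeta)$.

**Step 4: projections.** Define $a_k\in\mathbb R^S$ by $(a_k)_t=\sqrt{c_t}\,\mathbf 1[t\le k]$. After normalization, the vectors $a_k$ with $k\in S$ satisfy the hypothesis of Lemma D.1 with a uniform σ. Define $x\in\mathbb R^S$ by

$$\langle x,a_k\rangle=g_1+\dots+g_k\qquad(k\in S).$$

This identity also holds for $k>\max S$, because $g_t=0$ on low coordinates. Since $\langle a_k,a_l\rangle=\sum_{t\le\min(k,l)}c_t$, Step 3 gives

$$x_i=x_{i-1}+\xi_i+d_ia_{k_i},\qquad \|x_0\|+\sum_i\|\xi_i\|=O(e+\zeta V).$$

If exactly one run admits piece $i$, its cost afterwards is at most the price, while the other run's cost is at least the price. Thus $d_i\langle x_i,a_{k_i}\rangle\le0$. Equivalently,

$$x_i=(\mathrm{Id}-\theta_i\Pi_i)(x_{i-1}+\xi_i)\quad\text{for some }\theta_i\in[0,1],$$

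where $\Pi_i$ is the orthogonal projection onto the span of $a_{k_i}$.

Freeze the $\theta_i$. The recursion is then linear, and Lemma D.1 applies separately to the trajectories started by $x_0$ and by each $\xi_i$. Hence $\sum_i\|d_ia_{k_i}\|=O(e+\zeta V)$. With Step 2 we get $V\le C'(e+\zeta V)$, for some $C'\ge1$ independent of ζ. Take $\zeta=1/(2C')$. ∎

**Proof of the theorem.** By Lemma D.2, $e$ grows by at most a constant factor per slot. The rewards earned from one slot's arrivals differ by at most $D\gamma V$. This gives the bound $C^H$.

For $D=2$, a slot passes a single load to the next. We show that for fixed α this map is 1-Lipschitz. Start from loads $x\le x'$ and write $\delta_t=z_t-z_t'$. We claim that throughout the slot

$$\delta_1\le0\le\delta_2,\qquad \delta_2-\delta_1\le x'-x.$$

A request of stay 1 acts on $z_1$ by a nondecreasing 1-Lipschitz map, which preserves the claim. A request of stay 2 preserves $\delta_2-\delta_1$. If it broke a sign condition, the run admitting more would finish with strictly larger loads in both slots. The other run could then have admitted more, a contradiction.

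By Lemma D.2, changing the parameter at equal loads changes the outgoing load by $O(|\alpha-\alpha'|)$. So $e=O(H|\alpha-\alpha'|)$ in every slot. Summing over slots and dividing by $\gamma H$ gives the bound $CH$. ∎

## E Proofs of Theorems 4.2 and 4.3

### E.1 Folding and Stretching

Write $G_k(\nu)=(k,\nu,k\gamma)$ and $F_k=G_k(1)$. Every policy admits these requests as far as capacity allows. A gadget has *input* $x$ if its first slot starts with load $x$ and all later slots are empty. Its *output* is the input it leaves to the next gadget. We separate the slots of a gadget by bars.

Put $\lambda=\alpha/\alpha_0\ge1$ and $J=\{\alpha\in\mathcal A:\lambda\le1+T^2/10\}$.

**Lemma E.1 (fold).** *For $x,a\in[0,1]$ and every α, the gadget*

$$\mathrm{Fold}(a):\qquad G_3(1-a),\ F_2\ \big|\ G_2(a),\ F_3\ \big|\ F_2$$

*maps input $x$ to output $|x-a|$.*

*Proof.* After the first slot, slots 2 and 3 have loads $1-x$ and $1-\max\{x,a\}$. The second slot admits $\min\{x,a\}$ with stay 2 and $(x-a)^+$ with stay 3. Slots 3 and 4 then have loads $1-(a-x)^+$ and $(x-a)^+$. The last request adds $(a-x)^+$ to both. ∎

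**Lemma E.2 (stretch).** *Let $s>0$, $\mu=\min\{s,T\}$ and $z=T+s$, and assume $z+\mu/10\le1$. Put $p=\Psi_{\alpha_0}(z)$. The gadget*

$$G_1(1-z),\ F_3\ \big|\ (1,\ s-\tfrac\mu{10},\ p),\ \ (3,\ \tfrac\mu5,\ 2p+1),\ \ F_2\ \big|\ F_2$$

*maps $0$ to $0$ for every $\alpha\in\mathcal A$, and maps $s$ to $s+\mu/10$ for every $\alpha\in J$.*

*Proof.* On input 0, the second slot starts with loads $(z,z,0)$. For $y>0$ we have $\Psi_\alpha(z+y)\ge\Psi_{\alpha_0}(z+y)>p$, so its first two requests are rejected. Then $F_2$ fills slots 2 and 3, and the output is 0.

On input $s$, the second slot starts with loads $(T,T,0)$. For $\alpha\in J$ we have $\lambda\le1.1$ and $(\lambda-1)s\le\mu/10$. Hence $\lambda(s-\mu/10)\le s$, and the first request is fully admitted.

Admitting the second request fully gives loads $(z+\mu/10,\ T+\mu/5,\ \mu/5)$. With $v=\alpha_0\mu/T\in(0,1]$, the cost at these loads is at most

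$$p\,(e^{0.21v}+e^{-0.78v})+1\le2p+1 .$$

The inequality holds because the bracket is convex in $v$, equals 2 at $v=0$, and is below 2 at $v=1$. So this request is fully admitted too.

Next $F_2$ admits $1-z-\mu/10$, leaving loads $1-s+\mu/10$ and $\mu/5$ in slots 3 and 4. The last request adds $s-\mu/10$ to both. ∎

**Lemma E.3 (selector).** *Fix $q=2^l\ge4$ and $s^*\in(0,1-T)$, and let $\Sigma=\{2,\dots,q-1\}$. For every $m$ there are request sequences $S_{j,d}$, for $0\le j<m$ and $d\in\Sigma$, on $H_0=O(m)$ slots, such that:*

*(a) for each $j$ and each $\alpha\in\mathcal A$, the output of $S_{j,d}$ is nonzero for at most one $d$;*

*(b) for each $\mathbf d\in\Sigma^m$, some $\alpha^*\in J$ has output $s^*$ on every $S_{j,d_j}$.*

*The hidden constant may also depend on $q$ and $s^*$.*

*Proof.* Begin with one slot containing $(1,1,\gamma^{\alpha_0})$ and $F_2$. Its output is

$$f_0(\alpha)=(1-T)(1-\alpha_0/\alpha).$$

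This maps $J$ onto an interval $[0,\Delta]$ with $\Delta>0$, and maps the rest of $\mathcal A$ above Δ.

Apply $\mathrm{Fold}(\Delta/2),\mathrm{Fold}(\Delta/4),\dots$, and let $f_j(\alpha)$ be the output after $jl$ folds. It lies in $[0,\Delta q^{-j}]$ if $\alpha\in J$, and above that interval otherwise. Divide the interval into $q$ equal cells, numbered in order. The next $l$ folds map each cell isometrically onto $[0,\Delta q^{-j-1}]$.

Given $\mathbf d$, set $d_m=2$. Choosing preimages backwards gives $\alpha^*\in J$ with $f_j(\alpha^*)$ in cell $d_j$ for all $j\le m$. For $j<m$, cell $d_{j+1}$ is not an end cell. So $f_j(\alpha^*)$ is at distance at least $\Delta q^{-m-1}$ from both ends of its own cell.

Iterate the inverse of $s\mapsto s+\min\{s,T\}/10$ from $s^*$ until reaching some $s_0\le\Delta q^{-m-1}$. This takes $O(m)$ steps.

Let cell $d$ of $[0,\Delta q^{-j}]$ have center $a$ and half-width ρ. The sequence $S_{j,d}$ computes $f_j$, applies $\mathrm{Fold}(a)$, and then has one slot containing $G_1(1-\rho)$ and $G_2(s_0)$. The output at this point is

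$$\min\{s_0,\ (\rho-|f_j(\alpha)-a|)^+\}.$$

It is 0 unless $f_j(\alpha)$ is interior to cell $d$, and it is $s_0$ when $\alpha=\alpha^*$ and $d=d_j$. Finish with the stretch gadgets that carry $s_0$ to $s^*$; they keep 0 fixed. Prepend empty slots to make all lengths equal. ∎

In both theorems, $I_{j,d}$ consists of $S_{j,d}$ followed by $n_c$ copies of a short cycle, as many as fit with one slot to spare. We take $m$ to be a sufficiently small constant fraction of $H$ and use the scheme of §C. By (a), the selector of the fresh instance gives the learner output 0 with probability at least

$$\Big(1-\frac Mm\Big)\Big(1-\frac1{q-2}\Big).\tag{3}$$

### E.2 Proof of Theorem 4.2

Take $q=4$, $s^*=b$ and the cycle

$$G_1(T-b),\ (2,b,2),\ F_1\ \big|\ G_1(1-b),\ F_2 .$$

On input $b$, every policy rejects $(2,b,2)$, earns $2\gamma$ and outputs $b$. On input 0, every policy admits that request fully, earns $2\gamma-2(\gamma-1)b$ and outputs 0.

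Let $\beta=(\gamma-1)b/\gamma$, and choose $m$ so that $f:=2n_c/H\ge1-\beta/16$. Then $r(I,\alpha^*)\ge f$ on the support. A run with selector output 0 has $r\le1-f\beta$, and every run has $r\le1$. If $M\le m/2$, the probability in (3) is at least $1/4$. The learner's loss is then at least $f-1+f\beta/4\ge\beta/8>\varepsilon_0$. ∎

### E.3 Proof of Theorem 4.3

In this subsection, asymptotic notation refers to $\gamma\to\infty$ and has absolute constants. Put

$$h=T/\alpha_0\le2T,\qquad N=\alpha_0\ln\gamma,\qquad K=N/300,\qquad Q=\lfloor N/2\rfloor,$$

$$s^*=T+Kh,\qquad P=e^{K+Q+0.3}.$$

Call $\lambda(z-T)/h$ the *level* of a slot with load $z$. A slot at level $u\in[0,\ln\gamma]$ costs $e^u$. An empty slot has level $-\lambda\alpha_0$, and admitting rate $yh$ raises a level by $\lambda y$. The cycle is as follows.

| Slot | Requests |
|---|---|
| 1 | (i) $(1,3h,e^{K+4})$; (ii) $(3,1,e^{K+3})$ |
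| 2 | (iii) $(1,1,e^K)$; (iv) $(3,0.6h,1.85e^K)$; (v) $(1,3h,e^{K+4})$; (vi) $(2,1,e^{K+3.6})$ |
| 3 | the *ramp* $(1,h,e^{K+0.3+i})$ for $i=1,\dots,Q$; the *prize* $(2,s^*-0.6h,P)$ |

All prices are below $\gamma^{\alpha_0}\le\Psi_\alpha(1)$, so capacity never binds.

**Case (a): input $s^*$ and $\alpha\in J$.** Here $(\lambda-1)N=o(1)$. Request (i) is admitted and brings the level to $\lambda(K+3)$, so (ii) is rejected.

In slot 2, request (iii) brings the level to $K$. Request (iv) is fully admitted, since its final cost is $(e^{0.6}+o(1))e^K<1.85e^K$. Request (v) brings the level to $K+3.6\lambda$, so (vi) is rejected.

Slots 3 and 4 now have load $0.6h$ each, and the ramp is fully admitted. Admitting the whole prize gives levels $\lambda(K+Q)$ and $\lambda K$, at cost $e^{K+Q+o(1)}<P$. So the run takes the whole prize and outputs $s^*$.

**Case (b): input 0 and $\lambda\le1.01$.** Request (i) is admitted. Request (ii) then raises slots 2 and 3 to the level $u$ given by $e^u(e^{3\lambda}+2)=e^{K+3}$. Thus $K-0.13\le u\le K$.

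Request (iii) raises slot 2 to level $K$. Request (iv) is rejected, since $1+e^{-0.13}>1.85$. Request (v) raises slot 2 to level $K+3\lambda$. Request (vi) raises slots 2 and 3 by the amount $y$ given by $e^y(e^{K+3\lambda}+e^u)=e^{K+3.6}$, so

$$y\ge0.6-\ln(e^{0.03}+e^{-3})>0.5 .$$

Slot 3 therefore starts above level $K+0.3$. Each ramp request either raises the level by $\lambda\ge1$ or is stopped by its price. So after request $i$ the level is at least $K+0.3+i$. The prize is rejected, and the output is 0.

**Case (c): any input and $\lambda>1.01$.** If some ramp request is stopped by its price, the preceding induction applies from that point on. Otherwise the level after the ramp is at least $\lambda(Q-\alpha_0)\ge1.01(Q-1)\ge K+Q+0.3$. In both cases the prize is rejected.

**Accounting.** Since $Kh=(1-T)/300$, the prize has value $W\ge P/301$ for large γ. All other requests of a cycle have total value at most $6e^{K+4}+2hP\le5TP$. Take $q\ge2+1/T$, and choose $m$ so that $\gamma(H_0+2)\le n_cTP$; the left side bounds what any solution earns from the selector. Then on the support

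$$R(I,\alpha^*)\ge n_cW,\qquad \mathsf{OPT}(I)\le n_c(W+6TP).$$

A run with selector output 0 takes no prize and earns at most $6n_cTP$. If $M\le Tm$, the probability in (3) is at least $1-2T$. So the learner's expected reward is at most $n_c(2TW+6TP)=O(T)\,n_cW$. This proves the theorem for fractional admission.

For 0/1 admission, split each request of the finitely many $I_{j,d}$ into equal pieces of rate at most ω. From the same loads, the two rules admit amounts of an original request that differ by at most ω. By Lemma D.2 and induction over the original requests, the 0/1 rewards converge to the fractional rewards as $\omega\to0$, uniformly on $\mathcal A$. The 0/1 optimum is at most the fractional one. So both inequalities persist for small ω, with a larger $C$. ∎

### E.4 The Worst-case Guarantee

Let α be φ-degraded, and let $z_t$ be the final loads under fractional admission. The reward from a request is at least the increase it causes in $\sum_t\int_0^{z_t}\Psi_\alpha$. Hence $R\ge\sum_t\int_0^{z_t}\Psi_\alpha$.

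Define $\pi_t=0$ if $z_t<T$, $\pi_t=\Psi_\alpha(z_t)$ if $T\le z_t<1$, and $\pi_t=\gamma$ if $z_t=1$. A request that arrives in slot $t$ and is not fully admitted has price at most $D\pi_t$, because its first slot is its most loaded one. Therefore $\mathsf{OPT}\le R+D\sum_t\pi_t$.

By [1], the degradation factor is $\alpha\gamma/(\alpha+\gamma^{\min\{\alpha,1\}}-1)\le\phi$. Integrating $\Psi_\alpha$ then gives $\pi_t\le(\phi/T)\int_0^{z_t}\Psi_\alpha$. Thus $\mathsf{OPT}\le(1+D\phi(1+\ln\gamma))R$. ∎
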